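# Age-Agnostic Scheduling in Multi-hop Queueing Networks: The Worst-Case Asymptotic Price of Having No Feedback Is $1/\ln^2 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weighted Age of Information (AoI) of any number of Poisson sources whose updates follow fixed routes through non-preemptive, non-interfering servers. Service times are general, with bounded mean residual life. The servers are *feedback-free*: what a server does may depend only on itself and on the network upstream of it. We construct a work-conserving scheduler that keeps one packet per source at each server and reads no timestamps. It needs a common clock and a forward set-up phase. On every topology, its weighted average AoI is within a factor arbitrarily close to $1/\ln^2 2\approx2.081$ of the centralized age-aware optimum, apart from an additive per-hop delay that is independent of the number of sources and of the traffic. We prove that this factor is exact. Any smaller factor is unattainable without feedback once routes are long enough, even by schedulers that read timestamps. A variant that does not know the arrival rates attains a factor below $2.49$.

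## 1 Introduction

The AoI of a source is the time since the generation of its freshest delivered update [1], [2]. When sources share a server, the scheduler decides how freshness is divided among them. Akar and Karasan [3] studied this question for two Poisson sources under single-buffer per-source queueing (SBPSQ). Their schedulers are work-conserving and *age-agnostic*, meaning that they neither read timestamps nor track ages. They observed numerically that schedulers tuned in heavy traffic, where a square-root law arises, remain good at all loads.

One of their reasons for wanting such schedulers was multi-hop operation, where a server cannot easily learn the ages at the monitors. Their analysis covers one hop. With several hops, a server may spend its capacity on packets that will be overwritten at a bottleneck it cannot see. Waiting times may also accumulate along a route. It is therefore not clear that schedulers without feedback can stay within any constant factor of the optimum.

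In this paper, we determine that factor for fixed routes, Poisson arrivals, and non-preemptive, non-interfering servers with bounded mean residual service time. All ratios are asymptotic: they allow an additive delay that depends on the route-length bound and the service-time scale, but not on the number of sources or the traffic. The contributions are the following.

- We propose a work-conserving, age-agnostic SBPSQ scheduler that uses a common clock and passes information only forward. Its main rule is that *the squares of the polling periods add along a route*. Its ratio to the centralized age-aware optimum is at most $1/\ln^22$ plus an arbitrarily small amount, on all topologies, including those with cycles.
- We prove a matching lower bound, in the limit of long routes, for all feedback-free schedulers. Timestamps, larger buffers and idling therefore do not improve the worst-case ratio.
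- We obtain a ratio below $2.49$ with a variant that, like the heuristics of [3], does not use the arrival rates.

Section 2 reviews related work. Section 3 gives the model, the schedulers and the theorems. Section 4 analyzes the schedulers, and Section 5 proves the lower bound. Section 6 gives examples, and Section 7 concludes.

## 2 Related Work

### 2.1 Single-hop Scheduling

Kadota and Modiano [4] give constant-factor guarantees for randomized and Max-Weight scheduling with random arrivals. Continuous-time guarantees appear in [5], [6]. Zhao and Kadota [7] treat a base station with imperfect or no knowledge of the ages. Their packets may cross a multi-hop network, but that network is modeled by a given delay and loss probability and is not scheduled. Age-agnostic cyclic schedulers are studied in [8]. The single-source threshold rule behind Lemma 2 is known [9]. We include a proof in the form that we need.

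### 2.2 Multi-hop Networks

Bedewy, Sun and Shroff [10] prove optimality properties of serving the freshest packet first for a single flow. Tripathi, Talak and Modiano [11] treat many flows under interference constraints with a centralized controller. They show that the age under a stationary randomized policy is a sum of per-hop polling periods, which can be far from optimal, and they propose age-aware heuristics. We know of no earlier constant-factor guarantee for feedback-free scheduling of many flows on general topologies. Random phases and per-hop timetables, which we use to control queueing delay, come from packet routing [12], [13].

### 2.3 Rate Allocation and Rounding

Minimizing a weighted sum of reciprocal rates is known as minimum potential delay allocation [14]. Classical algorithms for such problems return link prices to the sources [15]. Our prices travel only forward, and we analyze them by scaling a dual solution, as in online primal-dual methods [16]. Power-of-two rounding with an adjustable base is due to Roundy [17], and its randomized form appears in [18]. Nested point sets that are evenly spread at every scale go back to de Bruijn and Erdős [19].

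## 3 Feedback-free Scheduling

### 3.1 System Model

There are $N$ sources. Source $i$ has weight $w_i>0$ and generates packets as a Poisson process of rate $\lambda_i>0$. Its packets visit distinct servers $e_{i,1},\dots,e_{i,H_i}$ and then reach a monitor. We assume $H_i\le H$ and ignore unused servers. Different routes may overlap in any order.

The servers operate concurrently. Each transmits one packet at a time without preemption. A source-$i$ transmission at server $e$ takes a positive random time $S$ with mean $s_{i,e}$, which is not known in advance. All arrival processes and service times are independent. For a constant $\sigma$, we assume
$$E[S-x\mid S>x]\le\sigma\quad\text{whenever }x\ge0\text{ and }\Pr\{S>x\}>0. \tag{1}$$
This includes exponential service times of mean at most $\sigma$, as in [3], and all service times bounded by $\sigma$. We write $\mathcal N(H,\sigma)$ for this class of networks.

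By Wald's identity and (1), the number $B_{i,e}(t)$ of source-$i$ transmissions started at $e$ by time $t$ satisfies
$$\sum_i s_{i,e}\,E[B_{i,e}(t)]\le t+\sigma. \tag{2}$$

### 3.2 Definitions of AoI and the Asymptotic Ratio

Let $G_{i,h}(t)$ be the generation time of the freshest source-$i$ packet that has completed $h$ hops by time $t$, or $0$ if there is none. The AoI is $\Delta_i(t)=t-G_{i,H_i}(t)$, and the weighted average AoI is
$$W=\limsup_{t\to\infty}\frac1t\sum_iw_i\int_0^tE[\Delta_i(u)]\,du.$$
Let $W^*$ be the infimum of $W$ over all causal policies. These may be centralized, read timestamps, store or discard any packets, and idle.

A *protocol* assigns a causal policy, possibly randomized, to each network in $\mathcal N(H,\sigma)$. A set $U$ of servers is *upstream-closed* if, whenever a route visits a server of $U$, all earlier servers of that route are in $U$. The *truncation* to $U$ deletes the other servers, shortens the routes accordingly, and deletes sources whose routes become empty.

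**Definition.** A protocol is *feedback-free* if, for every network and every upstream-closed $U$, the arrivals and transmissions in $U$ have the same joint law in the network as in its truncation to $U$. The *asymptotic ratio* of a protocol is the infimum of the numbers $c$ for which there is a constant $B$ with
$$W\le cW^*+B\sum_iw_i\quad\text{on all of }\mathcal N(H,\sigma).$$

A feedback-free server may thus use timestamps, headers, and complete knowledge of everything upstream. As in [3], link-level retransmissions can be counted as part of the service time.

### 3.3 Proposed Schedulers

Fix $\varepsilon\in(0,1/2]$ and put
$$\beta=\frac1{2\ln^22},\qquad D=\frac{12\sigma}{\varepsilon^2}\ln\frac{4H}\varepsilon.$$
We write $(i,h)\in e$ when $e_{i,h}=e$. The *root-sum-square* scheduler RSS starts from $\tau_{i,0}=(4\lambda_i^{-2}+D^2)^{1/2}$. Its rate-oblivious variant RSS-O starts from $\tau_{i,0}=D$. Both proceed as follows, with the quantities in Steps 1–3 fixed once at set-up.

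**Step 1: nominal periods.** Server $e$ holds a price $p_e\ge0$ and sets
$$\tau_{i,h}^2=\tau_{i,h-1}^2+\frac{p_es_{i,e}}{w_i},\qquad(i,h)\in e. \tag{3}$$
The prices are chosen so that
$$\rho_e(p):=\sum_{(i,h)\in e}\frac{s_{i,e}}{\tau_{i,h}}\le1-\varepsilon,\quad\text{with equality if }p_e>0. \tag{4}$$
Lemma 1 shows that these prices are unique and can be computed by forward messages.

**Step 2: rounding.** Each source draws an independent $\xi_i$ uniformly from $[0,1)$. Let $\widehat T_{i,h}$ be the unique element of $2^{\xi_i+\mathbb Z}$ in $[\tau_{i,h}/(2\ln2),\ \tau_{i,h}/\ln2)$. Server $e$ sets $b_e=1$ if
$$\sum_{(i,h)\in e}s_{i,e}/\widehat T_{i,h}>1-\varepsilon/2,$$
and $b_e=0$ otherwise. The actual periods are $T_{i,h}=\max_{1\le k\le h}2^{b_{e_{i,k}}}\widehat T_{i,k}$.

**Step 3: phases.** Draw $\phi_{i,1}$ uniformly from $[0,T_{i,1})$. For $h\ge2$, let $\phi_{i,h}=\phi_{i,h-1}+jT_{i,h-1}$, with $j$ uniform on $\{0,\dots,T_{i,h}/T_{i,h-1}-1\}$. These draws are independent given the periods. Using a common clock, server $e_{i,h}$ issues itself a source-$i$ *token* at each nonnegative time in
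$$\phi_{i,h}+(h-1)D+T_{i,h}\mathbb Z.$$

**Step 4: service.** Each server has one buffer per source, and a new packet replaces the waiting one. A free server takes its oldest pending token. If the corresponding buffer is full, it transmits that packet, and the token leaves when the transmission ends. Otherwise the token leaves at once. When no token is pending, the server transmits from the full buffer of lowest index, if there is one. Packet arrivals are processed before simultaneous scheduling decisions.

Both schedulers are work-conserving. After set-up, their decisions use only the clock, the pending tokens and the occupancy of the local buffers.

### 3.4 Main Results

**Theorem 1.** *RSS and RSS-O are feedback-free. On every network in $\mathcal N(H,\sigma)$,*
$$W\le(1+7\varepsilon)\,c\,W^*+4D\sum_iw_iH_i,$$
*where $c=1/\ln^22$ for RSS and $c=\beta+\sqrt{1+\beta^2}<2.49$ for RSS-O.*

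**Theorem 2.** *Fix an arrival rate $\lambda>0$ and a service-time law of mean $1$ satisfying (1). For every $0<c<1/\ln^22$ there is an $H$ with the following property. For every feedback-free protocol on $\mathcal N(H,\sigma)$ and every $B$, some feedforward network with unit weights, this arrival rate and this service-time law has*
$$W>cW^*+BN.$$

Since the time unit is arbitrary, the two theorems give the following.

**Corollary.** *As $H\to\infty$, the infimum of the asymptotic ratios of feedback-free protocols on $\mathcal N(H,\sigma)$ tends to $1/\ln^22$. The limit is the same for work-conserving SBPSQ protocols that have a common clock and read no timestamps.*

## 4 Analysis of the Proposed Schedulers

Write $\tau_i=\tau_{i,H_i}$ and $T_i=T_{i,H_i}$. We first compare the nominal periods with $W^*$. We then show that the AoI of source $i$ is at most about $1/\lambda_i+\beta\tau_i/2$.

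### 4.1 Prices

**Lemma 1.** *Conditions (3)–(4) have a unique solution. Let $\bar p_e=(1-\varepsilon)^{-2}\big(\sum_{(i,h)\in e}\sqrt{w_is_{i,e}}\big)^2$. For all sufficiently small $\eta>0$, the simultaneous iteration*
$$p_e\leftarrow\operatorname{proj}_{[0,\bar p_e]}\big(p_e+\eta(\rho_e(p)-1+\varepsilon)\big)$$
*converges geometrically to that solution.*

*Proof.* Let $F_e=1-\varepsilon-\rho_e$. For a vector $x$, put $y_{i,h}=s_{i,e}x_e$ when $(i,h)\in e$, and $Y_{i,h}=\sum_{k\le h}y_{i,k}$. Differentiation gives
$$x^{\mathsf T}\nabla F(p)\,x=\sum_i\frac1{2w_i}\sum_h\frac{y_{i,h}Y_{i,h}}{\tau_{i,h}^3}\ \ge\ \sum_i\frac1{4w_i}\sum_h\frac{y_{i,h}^2}{\tau_{i,h}^3}.$$
For the inequality, write $2y_hY_h=y_h^2+Y_h^2-Y_{h-1}^2$ and sum by parts, using that $\tau_{i,h}^{-3}$ is nonincreasing in $h$.

Hence $F$ is strongly monotone and Lipschitz on the box $\prod_e[0,\bar p_e]$, and the iteration is a contraction for small $\eta$. By (3), $F_e(p)>0$ whenever $p_e\ge\bar p_e$. The fixed points are therefore exactly the solutions of (4). ∎

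Computing $\rho_e$ requires only the values $\tau_{i,h-1}$ sent by the preceding servers. The prices on an upstream-closed set solve (3)–(4) for the truncated network, so by uniqueness they are its prices. Steps 2–4 also use only upstream quantities. Both schedulers are therefore feedback-free.

### 4.2 The Centralized Benchmark

**Lemma 2.** *For any numbers $\pi_e\ge0$, let $P_i=w_i^{-1}\sum_h\pi_{e_{i,h}}s_{i,e_{i,h}}$. Then*
$$W^*\ge\sum_iw_i\sqrt{\lambda_i^{-2}+2P_i}-\sum_e\pi_e.$$

*Proof.* Fix a causal policy and a source, and drop the source index. Define
$$J=\sqrt{\lambda^{-2}+2P},\qquad x_0=J-\lambda^{-1},\qquad v(x)=\int_0^x\max\{J-z,\lambda^{-1}\}\,dz.$$
Then $v(x_0)=P$. Let $x$ be the AoI and let $y\le x$ be the age of the latest generated packet. Put $V(x,y)=\min\{v(x),P+v(y)\}$. If $\partial V$ denotes the right derivative in direction $(1,1)$, then
$$x+\partial V(x,y)+\lambda\big(V(x,0)-V(x,y)\big)\ge J. \tag{5}$$
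To see this, note that $\partial V$ is the derivative of a branch attaining the minimum. For the branch $v(x)$, substitution gives equality both when $x<x_0$ and when $x\ge x_0$. For the other branch, $P+v(y)\le v(x)$ implies $x\ge x_0$ and $\lambda v(y)\le x-x_0$. The left side is then $x+v'(y)-\lambda v(y)\ge x_0+\lambda^{-1}=J$.

A delivery changes $x$ to some $x'\ge y$. It lowers $V$ by at most $P$, because $V(x',y)\ge v(y)$. Let $d(t)$ count the deliveries that lower the AoI by time $t$. Dynkin's formula and (5) give
$$E\int_0^t\Delta(u)\,du+P\,E[d(t)]\ge Jt-E[V(x(t),y(t))]\ge Jt-P-J/\lambda.$$
Each such delivery requires its own transmission at every server of the route. Multiply by $w_i$, sum over sources, apply (2), and let $t\to\infty$. ∎

The next lemma shows that the forward prices, once scaled down, certify near-optimality.

**Lemma 3.** *With $c$ as in Theorem 1,*
$$\sum_iw_i\Big(\frac1{\lambda_i}+\frac{\beta\tau_i}2\Big)\le\frac{cW^*}{1-\varepsilon}+\beta D\sum_iw_i.$$

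*Proof.* By (3) and (4),
$$(1-\varepsilon)\sum_ep_e=\sum_ep_e\rho_e=\sum_iw_i\sum_h\frac{\tau_{i,h}^2-\tau_{i,h-1}^2}{\tau_{i,h}}\le2\sum_iw_i(\tau_i-\tau_{i,0}).$$
For $\kappa>0$, apply Lemma 2 with $\pi_e=(1-\varepsilon)^2\kappa p_e/2$. This yields
$$\frac{W^*}{1-\varepsilon}\ge\sum_iw_iC_i,\qquad C_i=\sqrt{\lambda_i^{-2}+\kappa(\tau_i^2-\tau_{i,0}^2)}-\kappa(\tau_i-\tau_{i,0}).$$

For RSS, take $\kappa=1/4$. Then
$$C_i=\tfrac12\sqrt{\tau_i^2-D^2}-\tfrac14(\tau_i-\tau_{i,0})\ge\frac{\tau_i}4+\frac1{2\lambda_i}-\frac D2.$$
Multiplying by $c=2\beta$ proves the claim, since $\beta\ge1$.

For RSS-O, we have $c^2-1=2\beta c$. Take $\kappa=\beta/(2c)$. The Cauchy–Schwarz inequality gives
$$cC_i\ge\frac1{\lambda_i}+\beta\sqrt{\tau_i^2-D^2}-\frac\beta2(\tau_i-D)\ge\frac1{\lambda_i}+\frac\beta2(\tau_i-D).\qquad∎$$

### 4.3 Queueing Model

Tokens are issued by local timers, so each server can be analyzed separately, even when the routes form cycles.

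**Lemma 4.** *Consider any fixed periods such that $T_{i,1}\ge D/2$, each $T_{i,h}/T_{i,h-1}$ is a positive integer, and*
$$\sum_{(i,h)\in e}s_{i,e}/T_{i,h}\le1-\varepsilon/2\quad\text{for every }e.$$
*Under Steps 3 and 4, for all $i$ and $t$,*
$$E[\Delta_i(t)]\le(1+\varepsilon)\Big(\frac1{\lambda_i}+\frac{T_i}2\Big)+H_iD.$$

*Proof.* Put $\theta=\varepsilon/(4\sigma)$.

*Service times.* For a service time of mean $s$, condition (1) says that $f(x)=E(S-x)^+$ satisfies $f'\le-f/\sigma$ almost everywhere. Thus $f(x)\le se^{-x/\sigma}$, and
$$Ee^{\theta S}=1+\theta s+\theta^2\int_0^\infty e^{\theta x}f(x)\,dx\le1+\frac{\theta s}{1-\varepsilon/4}\le\frac87. \tag{6}$$
A residual service time, given the elapsed time, also satisfies (1) and hence the bound $8/7$.

*Token delays.* Condition on the phases of source $i$, and fix a source-$i$ token issued at time $u$ at some server. Assign to every token an independent service time in advance, to be used if its buffer is full. Let $A(I)$ be the total time assigned to this server's tokens issued in the interval $I$. Call a transmission made without a token *extra*. Let $R(g)$ be the residual time of the extra transmission in progress at time $g$, or $0$ if there is none.

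The time $Z$ until our token leaves satisfies
$$Z\le\sup_{m=0,1,\dots}\big\{R(u-m\sigma)+A\big((u-(m+1)\sigma,u]\big)-m\sigma\big\}. \tag{7}$$
Indeed, let $u'\le u$ be the start of the current period during which tokens are continuously present. Our token leaves by $u'+R(u')+A([u',u])$. Choose $g=u-m\sigma$ with $g-\sigma<u'\le g$, and use $u'+R(u')\le g+R(g)$.

The token streams of the other sources at this server have independent uniform phases. Consider a stream of period $T$ with $\psi=Ee^{\theta S}$. In a half-open interval of length $\ell$, its token count is $\lfloor\ell/T\rfloor$ plus a Bernoulli variable, with total mean $\ell/T$. Its contribution to $Ee^{\theta A}$ is therefore a factor of at most $\exp((\psi-1)\ell/T)$. Source $i$ contributes at most $\psi$ times such a factor. By (6) and the load condition,
$$Ee^{\theta A(I)}\le\tfrac87\,e^{\theta(1-\varepsilon/4)|I|}.$$
Given all phases, all assigned times and the history up to $g$, the conditional mean of $e^{\theta R(g)}$ is at most $8/7$. Markov's inequality and a union bound in (7) now give
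$$\Pr\{Z>x\}\le\big(\tfrac87\big)^2e^{1/8}e^{-\theta x}\sum_{m\ge0}e^{-m\varepsilon^2/16}\le25\varepsilon^{-2}e^{-\theta x}. \tag{8}$$
Since $\theta D\ge6\ln(4H/\varepsilon)$, we have
$$\delta:=25\varepsilon^{-2}e^{-\theta D}\le\frac{\varepsilon^2}{8H^2},\qquad\theta T_i\ge2.$$

*From token delays to AoI.* The packets of a source pass each server in order of generation. If a hop-$h$ token is issued at $u$ and leaves at $u+Z$, then
$$G_{i,h}(u+Z)\ge G_{i,h-1}(u). \tag{9}$$
This also holds if the token finds an empty buffer, because the freshest received packet has then already been transmitted.

Write $T=T_i$. Let $u_0$ be the last point of $\phi_{i,H_i}+T\mathbb Z$ not exceeding $t-H_iD$, and let $u_m=u_0-mH_iT$. When $u_m\ge0$, the nesting in Step 3 ensures that hop $h$ issues a token at
$$u_m+(h-1)(D+mT),\qquad h=1,\dots,H_i.$$
Call $m$ *good* if each of these tokens leaves within time $D+mT$, or if $u_m<0$.

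Extend the Poisson process of source $i$ to negative times. Let $a_m$ be the time from its last point before $u_m$ to $u_m$. Given the phases, $a_m$ is exponential with rate $\lambda_i$. For good $m$, repeated use of (9) gives $\Delta_i(t)\le t-u_m+a_m$. This inequality is trivial if $u_m<0$. If $M$ is the least good index, then
$$\Delta_i(t)\le t-u_0+a_0+\sum_{m\ge1}(HT+a_m)\mathbf 1\{M\ge m\}.$$
By (8), $\Pr\{M\ge m\}\le H\delta e^{-2(m-1)}$. Applying Cauchy–Schwarz to the terms containing $a_m$, the expectation of the sum is at most
$$2H^2\delta T+\frac{2\sqrt{2H\delta}}{\lambda_i}\le\varepsilon\Big(\frac T2+\frac1{\lambda_i}\Big).$$
Finally, $E[a_0]=1/\lambda_i$, and averaging over the phase gives $E[t-u_0]=H_iD+T/2$. ∎

### 4.4 Rounding and Proof of Theorem 1

**Lemma 5.** *The periods of Step 2 always satisfy the conditions of Lemma 4, and $E[T_i]\le(1+\varepsilon)\beta\tau_i$.*

*Proof.* The variable $\widehat T_{i,h}$ is distributed as $\tau_{i,h}2^\xi/(2\ln2)$ with $\xi$ uniform on $[0,1)$. Hence
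$$E[1/\widehat T_{i,h}]=1/\tau_{i,h},\qquad E[\widehat T_{i,h}]=\beta\tau_{i,h}.$$
The conditions on size and divisibility are immediate. If $b_e=0$, the load condition holds by definition. If $b_e=1$, then $T_{i,h}\ge\tau_{i,h}/\ln2$ for all $(i,h)\in e$, and it follows from (4).

The sum defining $b_e$ has mean at most $1-\varepsilon$ and independent terms in $[0,2\sigma\ln2/D]$. Bernstein's inequality gives
$$\Pr\{b_e=1\}\le e^{-\varepsilon^2D/(12\sigma)}=\varepsilon/(4H).$$
Since $\widehat T_{i,h}$ is nondecreasing in $h$, we always have $T_i\le2\widehat T_{i,H_i}$. Also $T_i=\widehat T_{i,H_i}$ unless some server on the route has $b_e=1$. Therefore
$$E[T_i]\le\beta\tau_i+\frac{\varepsilon\tau_i}{4\ln2}\le(1+\varepsilon)\beta\tau_i.\qquad∎$$

*Proof of Theorem 1.* Section 4.1 showed that the schedulers are feedback-free. Apply Lemma 4 given the $\xi_i$, and then Lemmas 5 and 3:
$$W\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,cW^*+(1+\varepsilon)^2\beta D\sum_iw_i+D\sum_iw_iH_i.$$
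For $\varepsilon\le1/2$, we have $(1+\varepsilon)^2/(1-\varepsilon)\le1+7\varepsilon$ and $(1+\varepsilon)^2\beta<3$. ∎

## 5 Lower Bound for All Feedback-free Schedulers

The constant $1/\ln^22=2\beta$ combines two losses. The factor $2$ arises because a server does not know which sources will be throttled later. The factor $\beta$ arises because each server forwards a subset of what it receives, and nested sets cannot be evenly spaced at every density. We prove Theorem 2 with a random network that forces both losses.

### 5.1 A Random Network

Fix a rational $q\in(1,2]$ and an integer $K\ge1$, and set $H=K+1$. Fix $m$ such that all $m_k=mq^{-2k}$, $0\le k\le K$, are positive integers. Let $N=mn$, where $n\to\infty$ through values for which all $nq^{2k}$ are integers.

Stage $k$ has $m_k$ servers. For each stage, divide the sources equally among its servers in a fixed way, so that each server is assigned $nq^{2k}$ sources. Draw independent depths $L_i\in\{0,\dots,K\}$ with $\Pr\{L_i\ge k\}=q^{-k}$. Source $i$ visits its assigned servers in stages $0,\dots,L_i$ and then reaches its monitor.

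### 5.2 Cost of the Centralized Optimum

Give a source of depth $j<K$ the base period $nq^{j+1}/(q+1)$ at every hop. Give a source of depth $K$ the base period $nq^K$. The expected load of a stage-$k$ server is
$$q^{2k}\Big(\sum_{j=k}^{K-1}(1-q^{-2})q^{-2j}+q^{-2K}\Big)=1.$$
Let $\Gamma$ be the maximum of $1$ and all realized loads. Then $\Gamma\le2q^{2K}$. The number of servers is fixed, so the law of large numbers gives $\Gamma\to1$ in probability.

Multiply all base periods by $\Gamma/(1-\varepsilon/2)$. Lemma 4 applies for $n\ge D$ and bounds $W^*$ from above. Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$$\limsup_{n\to\infty}\frac{E[W^*]}{Nn}\le\alpha^*:=\frac12\Big(1+K\,\frac{q-1}{q+1}\Big), \tag{10}$$
because the expected base period is $2n\alpha^*$.

### 5.3 Cost of a Feedback-free Protocol

**Lemma 6.** *On the random network, every feedback-free protocol satisfies*
$$\frac{E[W]}{Nn}\ge\alpha:=\frac{\big[(K\ln q-\ln(2K))^+\big]^2}{4\ln^22\,\big(1+K(q-1)\big)}.$$

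*Proof.* Fix a horizon $t$. In an auxiliary experiment, choose a source uniformly, set its depth to $K$, draw the other depths as before, and run the protocol. Let $X_k$ be the set of generation times of this source's packets that complete stage $k$ by time $t$. Then $X_0\supseteq X_1\supseteq\dots\supseteq X_K$.

The truncation to stages $0,\dots,k$ depends only on the values $\min(L_i,k)$. Since the protocol is feedback-free, $X_k$ would have the same law if the chosen source had any other depth $j\ge k$.

The set $X_k$ divides $[0,t]$ into $n_k=|X_k|+1$ gaps. With sums taken over their lengths $g$, define
$$\Sigma_k=\sum g^2,\qquad\Theta_k=\sum g\ln g.$$
If the source ended at stage $k$, its AoI integral over $[0,t]$ would be at least $\Sigma_k/2$. The expected AoI integral per source in the original experiment is thus at least $zt$, where
$$zt:=\sum_{k=0}^K\Pr\{L_1=k\}\frac{E[\Sigma_k]}2=\frac{E[\Sigma_0]}2+\sum_{k=1}^Kq^{-k}\,\frac{E[\Sigma_k-\Sigma_{k-1}]}2. \tag{11}$$

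Summing (2) over stage $k$ gives $Nq^{-k}E|X_k|\le m_k(t+\sigma)$. Define $\nu$ by $1/\nu=(t+\sigma)/(nt)+q^K/t$. Then $\nu\to n$ as $t\to\infty$, and
$$E[n_k]\le t/(\nu q^k). \tag{12}$$

Pass from $X_0$ to $X_K$ by deleting one point at a time, stage by stage. A deletion from $X_{k-1}\setminus X_k$ has *level* $k$. If it merges gaps of lengths $a$ and $b$, it raises $\sum g^2/2$ by $ab$. It raises $\sum g\ln g$ by
$$(a+b)\,\mathsf h\Big(\frac a{a+b}\Big)\le2\ln2\,\sqrt{ab}.$$
Here $\mathsf h(x)=-x\ln x-(1-x)\ln(1-x)$, and we used the known inequality $\mathsf h(x)\le2\ln2\,\sqrt{x(1-x)}$ on $[0,1]$ [20].

By (11), the sum of $q^{-k}ab$ over all deletions has mean at most $zt$. The sum of $q^k$ over all deletions is
$$\sum_{k=1}^Kq^k(n_{k-1}-n_k)\le qn_0+(q-1)\sum_{k=1}^{K-1}q^kn_k.$$
By (12), its mean is at most $t(1+K(q-1))/\nu$. The Cauchy–Schwarz inequality therefore gives
$$E[\Theta_K-\Theta_0]\le2t\ln2\,\sqrt{(z/\nu)\big(1+K(q-1)\big)}.$$

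In the other direction, Jensen's inequality, (11) and (12) give
$$E[\Theta_K]\ge t\ln\frac t{E[n_K]}\ge t\ln(\nu q^K),\qquad E[\Theta_0]\le t\ln\frac{E[\Sigma_0]}t\le t\ln(2z).$$
With $\zeta=z/\nu$, we obtain
$$K\ln q-\ln(2\zeta)\le2\ln2\,\sqrt{\zeta\big(1+K(q-1)\big)}.$$
If $\zeta\le K$, this implies $\zeta\ge\alpha$. If $\zeta>K$, the same conclusion holds because $\alpha\le K$ for $q\le2$.

Now let $t\to\infty$. There are finitely many possible networks, so the expectation of their upper limits is at least the upper limit of the expectations. Hence $E[W]/N\ge n\alpha$. ∎

*Proof of Theorem 2.* We have
$$\lim_{q\downarrow1}\lim_{K\to\infty}\frac\alpha{\alpha^*}=\lim_{q\downarrow1}\frac{(q+1)\ln^2q}{2(q-1)^2\ln^22}=\frac1{\ln^22}.$$
Choose $q$ and $K$ with $\alpha>c\alpha^*$. By (10) and Lemma 6, $E[W-cW^*]/N\to\infty$ as $n\to\infty$. For large $n$, some realization of the network therefore has $W-cW^*>BN$. ∎

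## 6 Examples

### 6.1 One Server

When the terms $\tau_{i,0}$ are negligible, (3) makes the nominal polling rate of source $i$ proportional to $\sqrt{w_i/s_i}$. This is the heavy-traffic square-root law that Akar and Karasan [3] obtained for peak AoI, and for AoI with equal service rates.

### 6.2 A Tandem

Let $N$ identical sources cross the same $H$ servers with unit service times. In the slotted model of [11], stationary randomized scheduling with equal probabilities gives age $NH$ per source. Under RSS, all prices after the first hop are zero. With $\varepsilon=1/2$, Lemmas 4 and 5 give age
$$O\big(1/\lambda+N+H\log(2H)\big).$$
The nested phases make a source pay its polling period once for the whole route.

### 6.3 A Tandem with Cross Traffic

Using the single-hop square-root rates at every server does not give a constant ratio, however the transmissions are timed. Take $H$ servers in a line, with $H$ a perfect square and unit weights, arrival rates and service times. Let $m\sqrt H$ sources cross the whole line, and give each server $m$ further single-hop sources.

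The square-root law assigns every source the rate $r=1/(m+m\sqrt H)$. A source served at rate $r$ has average AoI at least $1/(2r)$, so this allocation has $W\ge m^2H^{3/2}/2$.

In contrast, give the short routes period $4m$ and the long routes period $4m\sqrt H$. Lemma 4 with $\varepsilon=1/2$ yields $W^*\le(6+o(1))Hm^2$ as $m\to\infty$. The single-hop allocation thus loses a factor of order at least $\sqrt H$. Rule (3) avoids this loss by accounting for the congestion that a source has already met.

## 7 Conclusions

For Poisson sources on fixed routes through non-preemptive, non-interfering servers satisfying (1), the worst-case asymptotic cost of scheduling without downstream information is the factor $1/\ln^22$. A work-conserving SBPSQ scheduler with a common clock approaches this factor without reading timestamps. This gives a proof, for a suitably designed scheduler, that age-agnostic scheduling suits multi-hop networks, as suggested in [3].

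The additive term in Theorem 1 is negligible when the optimal mean age is much larger than $\sigma H\log(2H)$, but it can dominate in networks with few sources. We have not determined the best additive term, the exact ratio for a fixed $H$, or the ratio when servers interfere with one another.
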